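\documentclass[onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{First-order transition in a partially annealed lattice of large, weakly coupled spin-glass blocks for every real replica number $n>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A finite-range spin glass on $\mathbb Z^d$, $d\ge2$, is studied under partial annealing, in which the Gaussian interactions are weighted by the $n$th power of the partition function. Each site carries a Sherrington--Kirkpatrick block of $M$ Ising spins, and neighboring blocks are joined by spin-glass interactions of relative variance $\lambda$. For every real $n>2$, small fixed $\lambda$ and large finite $M$, we prove that the model has a first-order transition in temperature. The overlap and the frustration jump together, by amounts close to their mean-field values. At the transition, a state with long-range spin-glass order coexists with a state of small overlap. For $1<n\le2$, any latent heat tends to zero as $M\to\infty$ and $\lambda\to0$. The proof replaces the cluster expansion of Pirogov--Sinai theory by an entropy bound on the free energy of regions of arbitrary shape.
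\end{abstract}

\maketitle

\section{Introduction}

A spin-glass model has two kinds of variables, spins and interactions. In the quenched theory the interactions are drawn once from a bare law $P_0$. Partial annealing \cite{PCS,DFM} lets them respond to the spins. The spins equilibrate at a temperature $T_S$. The interactions equilibrate much more slowly at a temperature $T_J$, with the spin free energy as their Hamiltonian. Their law is then proportional to $P_0Z^n$, where $n=T_S/T_J$. The replica number thus becomes a physical parameter, which has no reason to be an integer.

In mean field the dependence on $n$ is well understood. In the Sherrington--Kirkpatrick (SK) model, the transition from the paramagnet to the spin glass is continuous for $n\le2$ and of first order for $n>2$ \cite{Sherrington,PCS}. The free energy is known rigorously for all $n>0$ \cite{Talagrand}; see also \cite{CGKLM}. Sakata and Hukushima \cite{SH} found the same threshold for two mean-field systems joined by spin-glass interactions, and showed that the frustration of the interactions changes together with the spin order. They closed by asking for a classification of the transitions of finitely replicated systems in finite dimensions. The first question in such a classification is whether the first-order transitions survive there.

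For integer $n$, averaging $Z^n$ gives a classical spin system with local interactions \cite{GHLM}. For classical systems there are two established ways to carry a first-order transition from mean field to a lattice. One is reflection positivity \cite{BC}. The other is Pirogov--Sinai theory \cite{PS,Zahradnik} around the mean-field solution \cite{LMP,GM}. For non-integer $n$ the weight $Z^n$ is nonlocal, and neither method applies directly. The one exception known to us is the diluted $\pm J$ model at zero temperature, which reduces to the random-cluster model with cluster weight $2^{n-1}$. Its transition in the bond density is discontinuous for large $n$ \cite{LMMRS}, and for $n>3$ on the square lattice \cite{DGHMT}. We are not aware of a corresponding result for Gaussian interactions at non-integer $n$.

In this paper we extend the coupled mean-field construction used in \cite{SH} from two systems to a lattice of SK blocks. For every real $n>2$ and every $d\ge2$, we prove a first-order transition when the blocks are large and weakly coupled. The block size stays finite in the thermodynamic limit.

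The proof gives each block a label $\pm$ that depends on its interactions. The labels interact like a low-temperature Ising model, up to a small error on each bond. These errors are nonlocal. Inside a large droplet they could add up to more than the surface tension, and no symmetry between the two phases cancels them. The main step shows that, after subtracting a bulk free energy, they amount to a small multiple of the surface area for a region of any shape. A contour argument then gives coexistence without any estimate on the decay of correlations.

Section~\ref{sec:model} defines the model and solves its mean-field limit. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:summary} discusses their scope.

\section{Model and mean-field theory}
\label{sec:model}

Each site $x$ of a finite set $\Lambda\subset\mathbb Z^d$ carries spins $S_x\in\{\pm1\}^M$, and we put $\sigma_x=S_x/\sqrt M$. Each site, and each nearest-neighbor bond $e=xy$ in $\Lambda$, carries an $M\times M$ matrix, $J_x$ or $J_{xy}=J_{yx}^{\mathsf T}$. Under the bare law, with expectation $\E_0$, their entries are independent standard Gaussians. We use the Frobenius product and norm for matrices, and set
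\[
\rho_x=\sigma_x\sigma_x^{\mathsf T},\qquad \rho_{xy}=\sigma_x\sigma_y^{\mathsf T},\qquad
U_x=\sqrt M\,J_x\cdot\rho_x,\qquad U_e=\sqrt M\,J_e\cdot\rho_e .
\]
The Hamiltonian is $H=-\sum_xU_x-\sqrt\lambda\sum_eU_e$. With $t=T_S^{-2}$ and $s=\lambda t$, we normalize the partition function as
\begin{equation}
Z_\Lambda=\av_S e^{X_\Lambda},\qquad
X_\Lambda=\sum_x\Big(\sqrt t\,U_x-\frac{tM}2\Big)+\sum_e\Big(\sqrt s\,U_e-\frac{sM}2\Big),
\end{equation}
where $\av_S$ is the uniform average. Thus $\E_0Z_\Lambda=1$. The Gibbs average is $\langle\cdots\rangle$, and $[\cdots]_n$ is the average over $J$ with weight $P_0Z_\Lambda^n$. The overlap of two replicas and the frustration parameter of a block are
\[
R_x=\sigma_x^1\cdot\sigma_x^2,\qquad
\Phi_x=M^{-3/2}\sum_{i,j,l\ \mathrm{distinct}}J_{x,ij}J_{x,jl}J_{x,li}.
\]
Note that $\langle R_xR_y\rangle=M^{-2}\sum_{i,j}\langle S_{x,i}S_{y,j}\rangle^2$.

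We take $n>1$ and put $c_n=n(n-1)/2$. The letter $Q$ always denotes a cube, and $\partial\Lambda$ is the set of bonds of $\mathbb Z^d$ with exactly one end in $\Lambda$. The pressure is
\begin{equation}
p(t)=\lim_{Q\uparrow\mathbb Z^d}p_Q(t),\qquad p_Q(t)=\frac{\log\E_0Z_Q^n}{c_nM|Q|}.
\end{equation}
Unless stated otherwise, positive constants $c,C$ depend only on $n$ and $d$.

\begin{lemma}\label{lem:convex}
Let $G$ be a random nonnegative measure on a finite set, with $0<\E\,G(1)^n<\infty$. Let $\rho$ be a vector-valued function of constant norm on that set, and let $g$ be an independent standard Gaussian vector. Put
\[
Y_r=G\big(e^{\sqrt{rM}g\cdot\rho-rM\|\rho\|^2/2}\big),\qquad f(r)=\frac{\log\E Y_r^n}{c_nM}.
\]
Let $m$ and $V$ be the mean and covariance of $\rho$ under the normalized tilted measure, and let $\E'$ be the expectation weighted by $Y_r^n$. Then
\begin{equation}\label{eq:derivs}
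f'=\E'\|m\|^2,\qquad
f''=M\big\{\E'\|V\|^2+2(n-1)\E'\,m\cdot Vm+c_n\operatorname{Var}'\|m\|^2\big\}.
\end{equation}
In particular $f$ is convex. If $G$ is a deterministic probability measure, then $f(r)\ge r\|G(\rho)\|^2$.
\end{lemma}

\begin{proof}
Replace $\sqrt r g$ by a Brownian motion $B_r$. Then $dY=\sqrt M\,Ym\cdot dB$ and $dm=\sqrt M\,V(dB-\sqrt M\,m\,dr)$. By It\^o's formula, the drift of $Y^n$ is $c_nMY^n\|m\|^2$. The drift of $Y^n\|m\|^2$ is $MY^n\{c_n\|m\|^4+2(n-1)m\cdot Vm+\|V\|^2\}$. Take expectations.
\end{proof}

It follows that adding a bond increases $\log\E_0Z^n$ by an amount between $0$ and $c_nsM$. Hence $p$ exists, and it is convex. Gaussian integration by parts gives the energy per spin as $-\sqrt t\,\{1+d\lambda+(n-1)p'(t)\}$ wherever $p'$ exists. A jump of $p'$ is therefore a latent heat.

The next lemma linearizes the interaction of a block in an arbitrary environment. It follows the Hamilton--Jacobi approach to mean-field models \cite{Mourrat}.

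\begin{lemma}\label{lem:linear}
Let $G$ be as in Lemma~\ref{lem:convex}, on $\{\pm1\}^M$. Let $U$ be an independent block Hamiltonian and $g$ an independent standard Gaussian vector. Put
\[
f(t,r)=\frac1{c_nM}\log\E\,G\big(e^{\sqrt tU+\sqrt rg\cdot S-(t+r)M/2}\big)^n .
\]
Then, uniformly in $G$ and in bounded $t$,
\[
0\le f(t,0)-\max_{0\le q\le1}\{f(0,2tq)-tq^2\}\le O(M^{-1}\log M).
\]
\end{lemma}

\begin{proof}
Let $m,V$ be the mean and covariance of $\sigma$. By Eq.~(\ref{eq:derivs}), $f_r=\E'\|m\|^2\in[0,1]$ and $f_t=\E'\|V+mm^{\mathsf T}\|^2$. With $M'=M\min(1,n-1,c_n)$, this gives
\[
0\le f_t-f_r^2\le f_{rr}/M'.
\]
The left inequality shows that the derivative of $v\mapsto f(v,2(t-v)q)$ is at least $-q^2$. This is the lower bound.

The right inequality shows that $h=e^{M'f}$ satisfies $h_t\le h_{rr}/M'$. Let $B$ be a Brownian motion of variance $2/M'$ per unit time. Since $h_r\ge0$, the process $h(t-v,|B_v|)$ is a submartingale. Hence
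\[
e^{M'f(t,0)}\le\sqrt{\frac{M'}{\pi t}}\int_0^\infty e^{M'\{f(0,r)-r^2/4t\}}dr .
\]
For $r\ge2t$ the expression in braces is at most $f(0,2t)-t-(r-2t)^2/4t$. The upper bound follows.
\end{proof}

For uniform $G$ we obtain the mean-field pressure $\max_{q\in[0,1]}\phi_n(t,q)$ of \cite{Talagrand}, where
\begin{equation}
\phi_n(t,q)=\psi_n(2tq)-tq^2,\qquad
\psi_n(r)=\frac{\log\E\cosh^n(\sqrt rg)-nr/2}{c_n}.
\end{equation}
Here $\psi_n'(r)$ is the average of $\tanh^2(\sqrt rg)$ with weight $\cosh^n(\sqrt rg)$. We need the exact number of maximizers.

\begin{lemma}\label{lem:MF}
If $n>2$, there are $t_c\in(0,1/2)$ and $q_c\in(0,1)$ such that $\phi_n(t_c,q)\le0$, with equality exactly at $q=0$ and $q=q_c$. If $1<n\le2$, the maximizer of $\phi_n(t,\cdot)$ is unique for every $t>0$.
\end{lemma}

\begin{proof}
Positive critical points correspond to roots of $\psi_n'(r)=r/2t$. Write $y=\tanh h$. After an integration by parts, this equation reads
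\[
\int_0^\infty hN(h)e^{-h^2/2r}dh=0,\qquad
N(h)=\frac{y^2\cosh^nh}{h}-\frac1{2t}\int_0^h\cosh^nv\,dv .
\]
This is a Laplace transform in $h^2$. Its number of roots is at most the number of sign changes of $N$ \cite{PolyaSzego}. We have $N(0)=0$ and $N'=(\kappa-1/2t)\cosh^nh$, where
\[
\kappa(h)=(n-2)y^3/h+1-(1-y/h)^2 .
\]
The derivative $\kappa'$ has the sign of
\[
(n-2)\frac{3v-1}{1-v}-2A,\qquad v=\frac{2h}{\sinh2h},\qquad
A=\frac{1-y/h}{y^2}=\frac{\sum_{j\ge1}\frac{2j-1}{2j+1}(2h)^{2j}/(2j)!}{\sum_{j\ge1}(2h)^{2j}/(2j)!}.
\]
Here $(3v-1)/(1-v)$ decreases from $\infty$ to $-1$, and $A$ increases from $1/3$ to $1$.

For $n>2$ it follows that $\kappa$ is unimodal, so there are at most two positive critical points. Since $\psi_n'(r)=r+(n-2)r^2+O(r^3)$, the ratio $\psi_n(r)/r^2$ has a maximum larger than $1/2$, which we call $1/4t_c$. Two positive maximizers would give four positive critical points of $\phi_n(t_c,\cdot)$. So there is one, and it satisfies $q_c=\psi_n'(2t_cq_c)<1$.

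For $1<n\le2$ we have $\kappa'<0$, because $v>1/7$ for $h\le2$ and $A>1/2$ for $h\ge2$. So there is at most one positive critical point. Two maximizers would require two.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{Phase diagram}

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $n>2$ be real, and let $0<\varepsilon<q_c^4/16$. There is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and every $M\ge M_0(d,n,\varepsilon,\lambda)$, there is $t_*$ with $|t_*-t_c|\le C\lambda$ such that:

(a) The transition is of first order: $p'(t_*-)\le\varepsilon$ and $|p'(t_*+)-q_c^2|\le\varepsilon$.

(b) Let $|t-t_c|<\sqrt\lambda$ and $t\ne t_*$. Put $q=0$ if $t<t_*$ and $q=q_c$ if $t>t_*$. For all large cubes $Q$, the averages over $x\in Q$ of $[\langle R_x^2\rangle]_n$ and $[\Phi_x]_n$ are within $\varepsilon$ of
\[
q^2\qquad\text{and}\qquad t^{3/2}\{(1+(n-1)q)^3+(n-1)(1-q)^3\},
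\]
respectively.

(c) At $t=t_*$, in every cube $Q$, $[\langle R_x^2\rangle]_n\le\varepsilon$ for all $x\in Q$. If the weight of $J$ is multiplied by the factor (\ref{eq:bc}), which involves only the blocks on the boundary of $Q$, then instead $[\langle R_xR_y\rangle]_n\ge q_c^4/8$ for all distinct $x,y\in Q$.
\end{theorem}

The frustration in (b) has the form found in mean field in \cite{SH}. The threshold $n=2$ cannot be lowered.

\begin{theorem}\label{thm:small}
Let $1<n\le2$. Then $p'(t+)-p'(t-)\to0$ as $M\to\infty$ and $\lambda\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:convex} and \ref{lem:linear}, $p(t)$ converges to $\max_q\phi_n(t,q)$. By Lemma~\ref{lem:MF}, this limit is continuously differentiable. Since $p$ is convex, its one-sided derivatives converge locally uniformly.
\end{proof}

At $n=2$ the averaged model is an Ising ferromagnet on an amenable transitive graph, and its latent heat is exactly zero \cite{Raoufi}. The rest of this section proves Theorem~\ref{thm:main}, and $n>2$ is fixed.

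\subsection{Two states of a single block}

Consider one isolated block at $t=t_c$, with partition function $z=z(J)$ and Gibbs measure $G_J$. For $\theta=\pm$ put
\[
q_-=0,\quad q_+=q_c,\qquad u(S)=\frac{U(S)}{M\sqrt{t_c}},\qquad u_\theta=1+(n-1)q_\theta^2,\qquad
\ell_\theta=c_n\,\partial_{n'}\psi_{n'}(2t_cq_\theta)\big|_{n'=n}.
\]
We have $\ell_-=0$. Also $\ell_+>0$, because $\partial_n\psi_n'$ is the covariance of $\tanh^2h$ and $\log\cosh h$, which both increase in $|h|$. The block receives the label $\theta$ with probability $w_\theta(J)$, where
\begin{equation}
w_+=\frac{z}{z+e^{\ell_+M/2}},\qquad w_-=1-w_+ .
\end{equation}

\begin{proposition}\label{prop:block}
As $M\to\infty$, $\E_0[z^nw_\theta]=e^{o(M)}$. For every small $\epsilon>0$ there are $\delta>0$ and sets $\mathcal G_\pm$ of matrices such that, for large $M$, $\E_0[z^nw_\theta;J\notin\mathcal G_\theta]\le e^{-\delta M}$, and every $J\in\mathcal G_\theta$ satisfies:

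(i) $w_{-\theta}\le\epsilon$ and $G_J(|u-u_\theta|\ge\epsilon)\le\epsilon$;

(ii) $\|G'(\sigma\sigma^{\mathsf T})\|^2\le q_\theta^2+2\epsilon$ for every probability measure $G'\le e^{\delta M}G_J$.
\end{proposition}

\begin{proof}
\emph{Restricted moments.} Let $\tilde U$ be an independent copy of $U$. For a closed interval $I$ and $\eta\ge0$ put
\[
z_I^\eta=\av_S1_{\{u\in I\}}e^{\sqrt{t_c}U+\sqrt\eta\tilde U-(t_c+\eta)M/2},\qquad
L_I(n',\eta)=\limsup_{M\to\infty}\frac1M\log\E_0(z_I^\eta)^{n'} .
\]
Let $I_\theta\ni u_\theta$ be the two half-lines that end at $(u_++u_-)/2$. We claim that
\begin{align}
&L_I(n,0)<0\quad\text{if }u_+,u_-\notin I,\label{eq:A}\\
&L_{I_\theta}(n+a,\eta)\le a\ell_\theta+c_nq_\theta^2\eta+o(|a|+\eta).\label{eq:B}
\end{align}

Put $\tau=t_c/2$ and write $\sqrt{t_c}U=\sqrt\tau(U'+U'')$ with independent copies $U',U''$. Let $u''=U''/(M\sqrt\tau)$. The field $u''-u$ is independent of $U$ and has variance $O(1/M)$. By the conditional Jensen inequality, we may replace the constraint $u\in I$ by $u''\in I'$ at the cost of a factor $2^{n'}$. Here $I'$ is a closed neighborhood of $I$, small enough to contain the same points $u_\pm$.

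Apply Lemma~\ref{lem:linear} to $\sqrt\tau U'+\sqrt\eta\tilde U$, keeping $U''$ and the constraint inside $G$. This produces a maximum over $q$. For each $q$ choose $|b|\le1/2$, put $\tau_b=\tau(1+b)^2$, and use
\[
1_{\{u''\in I'\}}e^{\sqrt\tau U''-\tau M/2}\le e^{\sqrt{\tau_b}U''-\tau_bM/2}\,e^{\tau Mj(b)},\qquad
j(b)=b+\frac{b^2}2-\inf_{v\in I'}bv .
\]
A second application of Lemma~\ref{lem:linear} gives $L_I(n',\eta)\le\sup_q\inf_b\max_{q'}\Psi$, where
\[
\Psi=c_{n'}\big\{\psi_{n'}\big(2(\tau+\eta)q+2\tau_bq'\big)-(\tau+\eta)q^2-\tau_bq'^2\big\}+n'\tau j(b).
\]
At $b=0$, with $\bar q=((\tau+\eta)q+\tau q')/(t_c+\eta)$,
\[
\Psi=c_{n'}\Big\{\phi_{n'}(t_c+\eta,\bar q)-\frac{\tau(\tau+\eta)}{t_c+\eta}(q-q')^2\Big\}.
\]
For $(n',\eta)=(n,0)$ this is negative unless $q=q'\in\{q_+,q_-\}$. At $q=q_\theta$ the maximizer $q'=q_\theta$ is unique, and $\psi_n'(2t_cq_\theta)=q_\theta$. So the envelope theorem gives
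\[
\max_{q'}\Psi=n\tau\Big(bu_\theta-\inf_{v\in I'}bv\Big)+o(b).
\]
If $u_\theta\notin I'$, this is negative for a small $b$ of the right sign. Continuity and compactness in $q$ prove Eq.~(\ref{eq:A}).

For $I=I_\theta$ and $(n',\eta)$ near $(n,0)$, the same argument gives a negative constant unless $q$ is near $q_\theta$. There we take $b=0$, and only $q'$ near $q_\theta$ matters. The envelope theorem for the local maximum of $c_{n'}\phi_{n'}(t_c+\eta,\cdot)$ gives Eq.~(\ref{eq:B}).

\emph{The sets $\mathcal G_\theta$.} Write $z_\theta=z^0_{I_\theta}$. Let $z_*$ be the part of $z$ on which $u$ is at distance at least $\epsilon$ from both $u_\pm$. Choose $\eta>0$ small and then $\delta>0$ small. By Eqs.~(\ref{eq:A}) and (\ref{eq:B}) and Markov's inequality, each of the following events contributes an exponentially small amount to $\E_0z^n$:
\begin{gather*}
\{z_*>e^{-2\delta M}z\},\qquad
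\{z_\theta>e^{-2\delta M}z,\ |M^{-1}\log z_\theta-\ell_\theta|>\ell_+/8\},\\
\{\E_{\tilde U}(z_{I_\theta}^\eta)^n>z^ne^{c_n\eta(q_\theta^2+\epsilon)M}\}.
\end{gather*}
Outside these events exactly one $\theta$ has $z_\theta>e^{-2\delta M}z$, and we put $J$ in that $\mathcal G_\theta$. There $|M^{-1}\log z-\ell_\theta|\le\ell_+/4$, so $w_{-\theta}\le e^{-\ell_+M/4}$. This gives (i). Since $\E_0z^n=e^{o(M)}$, it also shows that $\E_0[z^nw_\theta;J\notin\mathcal G_\theta]$ is exponentially small.

For (ii), let $G''$ be $G'$ conditioned on $u\in I_\theta$. This event has $G'$-probability at least $1-e^{-\delta M}$. By Lemma~\ref{lem:convex},
\[
e^{c_n\eta M\|G''(\sigma\sigma^{\mathsf T})\|^2}\le\E_{\tilde U}G''\big(e^{\sqrt\eta\tilde U-\eta M/2}\big)^n
\le2^ne^{n\delta M}e^{c_n\eta(q_\theta^2+\epsilon)M}.
\]
This gives (ii) if $\delta\le c_n\eta\epsilon/2n$. Finally we decrease $\delta$, keeping the sets fixed, to obtain the stated exponent.

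\emph{The weights of the labels.} We have $\E_0z^{n-1}\ge1$ and $\E_0[z^{n-1}w_+]\le e^{-\ell_+M/2}\E_0z^n\to0$. By H\"older's inequality, $\E_0[z^nw_-]$ is bounded below.

For small $a>0$, Lemma~\ref{lem:linear} gives $\E_0z^{n+a}\ge e^{(a\ell_+-O(a^2))M}$, whereas $\E_0[z^{n+a}w_-]\le e^{a\ell_+M/2}\E_0z^n$. Hence, for large $M$,
\[
1\le\E_0[z^{n+a}w_+]\le(\E_0[z^nw_+])^{1-a}(\E_0z^{n+1})^a .
\]
Since $\E_0z^{n+1}\le e^{CM}$ and $a$ is arbitrary, $\E_0[z^nw_+]\ge e^{-o(M)}$.
\end{proof}

\subsection{Weakly coupled blocks}

We now put blocks on any finite simple graph of degree at most $2d$. We assume $|t-t_c|\le\sqrt\lambda$, and allow each bond its own variance $s_e\in[s/4,2s]$ in place of $s$. For a label configuration $\omega$ define
\begin{equation}
F(\omega)=\log\E_0\Big[Z^n\prod_xw_{\omega_x}(J_x)\Big],\qquad\text{so that}\qquad \sum_\omega e^{F(\omega)}=\E_0Z^n .
\end{equation}
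Let $\mu$ be the law of $(J,S)$ given $\omega$, and write $\E$ for its expectation. Its density with respect to the Gaussian and uniform laws is proportional to $Z^{n-1}e^X\prod_xw_{\omega_x}$. We abbreviate $q_x=q_{\omega_x}$.

From now on, $o(1)$ denotes a quantity that tends to zero when first $M\to\infty$ and then $\lambda\to0$. The convergence is uniform in the graph, $\omega$, $t$ and the $s_e$. For random vectors it is meant in $L^2(\mu)$.

Let $k=\lceil1/\lambda\rceil$, let $\pi_x$ be the first $k$ spins of block $x$, and put
\[
m_x=\E[\sigma_x\mid J_x,\pi_x].
\]
The next lemma says that the rest of the system adds almost nothing to this local estimate.

\begin{lemma}\label{lem:pure}
We have
\[
\|m_x\|^2=q_x+o(1),\qquad
\E[\sigma_x\mid J,(S_y)_{y\ne x},\pi_x]=m_x+o(1),\qquad
\langle\rho_x\rangle=m_xm_x^{\mathsf T}+o(1).
\]
Moreover $\partial_tF=c_nM\sum_x(q_x^2+o(1))$ when all $s_e=\lambda t$.
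\end{lemma}

\begin{proof}
Put $\theta=\omega_x$ and $N_x=\max_S|U_x|+\sum_{e\ni x}\max_S|U_e|$. Removing the bonds at $x$, and replacing $t$ by $t_c$ in that block, changes $X$ by at most $\Delta=C\sqrt\lambda(M+N_x)$. So for any function $h\ge0$ of $J_x$ and the bond matrices at $x$,
\[
\E h\le\frac{\E_0[hz^nw_\theta e^{n\Delta}]}{\E_0[z^nw_\theta e^{-n\Delta}]}.
\]
A union bound gives $P_0(N_x>aM)\le e^{-ca^2M}$ for large $a$, and $z\le e^{\sqrt{t_c}N_x}$. So for a large constant $C_0$, the event $N_x>C_0M$ contributes at most $e^{-M}$ to $\E_0[(1+N_x)z^ne^{n\Delta}]$. By Proposition~\ref{prop:block} the denominator is at least $e^{-C\sqrt\lambda M}$.

Consequently, for each $\epsilon$, the event $\{J_x\in\mathcal G_\theta,\ N_x\le C_0M\}$ has probability $1-o(1)$. Its complement contributes $o(1)$ to $\E N_x/M$.

\emph{Upper bound.} On this event, the law of $S_x$ given $J$ and the other blocks is at most $e^{C\sqrt\lambda M}G_{J_x}$. The values of $\pi_x$ with conditional probability below $1/M$ have total probability at most $2^k/M$. Let $\hat m$ and $\hat\Gamma$ be the means of $\sigma_x$ and $\rho_x$ given $J$, the other blocks and $\pi_x$. Put $\Gamma=G_{J_x}(\rho_x)$. By (ii), with probability $1-o(1)$,
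\begin{equation}\label{eq:upper}
\|\hat m\|^2\le\|\hat\Gamma\|\le q_x+o(1),\qquad \|\Gamma\|\le q_x+o(1).
\end{equation}
By Jensen's inequality, $\E(\|m_x\|^2-q_x)_+=o(1)$. This proves the three formulas when $\theta=-$.

\emph{Lower bound.} Let $\theta=+$ and $\bar\Gamma=\E[\rho_x\mid J_x]$. Since $G_{J_x}(u)=J_x\cdot\Gamma/\sqrt{t_cM}$, integration by parts in $J_x$ gives
\[
\E\,G_{J_x}(u)=1-\E\|\Gamma\|^2+n\sqrt{t/t_c}\,\E[\Gamma\cdot\bar\Gamma]+\E[w_-\|\Gamma\|^2].
\]
By (i), the left side is $u_++o(1)$ and the last term is $o(1)$. Let $a$ and $b$ be the $L^2$ norms of $\Gamma$ and $\bar\Gamma$. Then
\[
nab+o(1)\ge(n-1)q_c^2+a^2=naq_c+(q_c-a)\big((n-1)q_c-a\big)\ge naq_c-o(1),
\]
because $a\le q_c+o(1)$ and $n>2$. The first inequality also bounds $a$ away from zero. Hence $b\ge q_c-o(1)$.

We next use the pinning argument of \cite{Montanari}. The law $\mu$ is invariant under permutations of the indices within a block. By the chain rule there is $j<k$ such that, given $J_x$ and the first $j$ spins, any two other spins of the block have mutual information at most $(\log2)/k$. By Pinsker's inequality, the conditional covariance matrix of $\sigma_x$ is then $o(1)$. Jensen's inequality gives
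\[
\E\|m_x\|^4\ge b^2-o(1)\ge q_c^2-o(1).
\]

With Eq.~(\ref{eq:upper}) this proves the first formula. The second follows from $\E\|\hat m-m_x\|^2=\E\|\hat m\|^2-\E\|m_x\|^2$. Since $\hat\Gamma-\hat m\hat m^{\mathsf T}$ is positive semidefinite, its squared norm is at most $\|\hat\Gamma\|^2-\|\hat m\|^4=o(1)$. Finally $\langle\rho_x\rangle$ is a conditional expectation of $\hat\Gamma$, and its $L^2$ norm is at least $b$. This proves the third formula.

For the derivative, integration by parts gives $\E U_x=\sqrt tM(1+(n-1)\E\|\langle\rho_x\rangle\|^2)+O(M\E w_{-\theta})$. The bonds contribute $O(\lambda M)$ per site.
\end{proof}

Let $\mathcal A$ be generated by all block matrices, some bond matrices, the spins of a set $A$ of blocks, and some of the $\pi_v$, including $\pi_x$ and $\pi_y$. Applying the second formula of Lemma~\ref{lem:pure} first at $x$ and then at $y\neq x$ gives
\begin{equation}\label{eq:cond}
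\E[\rho_{xy}\mid\mathcal A]=\tilde m_x\tilde m_y^{\mathsf T}+o(1),\qquad
\tilde m_v=\begin{cases}\sigma_v,&v\in A,\\ m_v,&v\notin A.\end{cases}
\end{equation}

\begin{lemma}\label{lem:bond}
Adding a bond $e=xy$ increases $F(\omega)$ by $c_ns_eM(q_xq_y+o(1))$. When the bond is present, $\langle\rho_e\rangle=m_xm_y^{\mathsf T}+o(1)$.
\end{lemma}

\begin{proof}
In terms of the system without $e$, the increase is $\log\E e^Y$, where
\[
Y=\log\E_{J_e}\langle e^{\sqrt{s_e}U_e-s_eM/2}\rangle^n .
\]
Restrict the Gibbs average to one value of $\pi=(\pi_x,\pi_y)$ and apply Lemma~\ref{lem:convex}. This gives
\[
Y\ge n\log\mu(\pi\mid J)+c_ns_eM\|\E[\rho_e\mid J,\pi]\|^2 .
\]
By Jensen's inequality and Eq.~(\ref{eq:cond}), the increase is at least $c_ns_eM(q_xq_y-o(1))-2kn\log2$. Note that $k/(s_eM)=o(1)$.

By convexity, the increase is at most $c_ns_eM\,\E\|\langle\rho_e\rangle\|^2$, evaluated with $e$ present. Moreover
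\[
\E\|\langle\rho_e\rangle\|^2\le\E\|\E[\rho_e\mid J,\pi]\|^2=q_xq_y+o(1).
\]
The two bounds match. So these two nested conditional expectations differ by $o(1)$, which is the second claim.
\end{proof}

\subsection{Free energy of a region of arbitrary shape}

All bonds now have variance $s$, and $F_\Lambda$ refers to $\Lambda\subset\mathbb Z^d$. Let $\nu$ be a translation-invariant law of labels on $\mathbb Z^d$. By Lemma~\ref{lem:bond}, the limit $\bar F(\nu)=\lim_Q\nu(F_Q)/|Q|$ exists. The point of the next bound is that it has no error proportional to $|\Lambda|$.

\begin{proposition}\label{prop:shape}
Uniformly in $\nu$ and in the finite set $\Lambda$,
\[
\nu(F_\Lambda)\ge\bar F(\nu)|\Lambda|-\frac{c_nsM}2\sum_{xy\in\partial\Lambda}\big(\nu(q_xq_y)+o(1)\big).
\]
\end{proposition}

\begin{proof}
Restrict $\nu$ to a large cube, wrap the cube into a torus $\mathbb T$, and apply a uniform shift. The added bonds change $F$ by a surface term. It therefore suffices to prove the bound for a shift-invariant $\nu$ on $\mathbb T$, with $\nu(F_{\mathbb T})/|\mathbb T|$ in place of $\bar F(\nu)$.

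Let $\mu$ be the law on $\mathbb T$ given $\omega$. Write $D(\,\cdot\mid\mathcal A)$ for the mean relative entropy of a conditional law with respect to the Gaussian or uniform law. It increases with $\mathcal A$. The Gibbs variational principle, applied to $J$ and to $S$, gives
\begin{equation}\label{eq:var}
F_\Lambda\ge\E\Big[\sum_{x\in\Lambda}\log w_{\omega_x}+nX_\Lambda\Big]-D(J_\Lambda)-nD(S_\Lambda\mid J_\Lambda),
\end{equation}
with equality for $\Lambda=\mathbb T$. Here $J_\Lambda$ consists of the block and bond matrices inside $\Lambda$.

\emph{Entropy of a few bonds.} The gradient in $J_e$ of the logarithmic density of $\mu$ is $\sqrt{sM}\,\xi_e$, where
\[
\xi_e=\rho_e+(n-1)\langle\rho_e\rangle=\rho_e+(n-1)m_xm_y^{\mathsf T}+o(1).
\]
Integration by parts gives
\begin{equation}\label{eq:energy}
\E\sqrt s\,U_e=sM\big(1+(n-1)q_xq_y+o(1)\big).
\end{equation}

Let $B$ be a set of at most $2d$ bonds. Let $\mathcal A$ be generated by all block matrices, some bond matrices outside $B$, and the spins of a set $A$ of blocks. Put $\tilde q_v=1$ for $v\in A$ and $\tilde q_v=q_v$ otherwise. We claim that
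\begin{equation}\label{eq:entropy}
D(J_B\mid\mathcal A)=\frac{sM}2\sum_{xy\in B}\big(\tilde q_x\tilde q_y+(n^2-1)q_xq_y+o(1)\big).
\end{equation}
Add the $\pi_v$ at the ends of $B$ to $\mathcal A$. This changes the left side by at most $4dk\log2$. Relative entropy with respect to a standard Gaussian is at least half the squared norm of the mean. It is at most half the relative Fisher information \cite{Gross}. Thus
\[
\frac{sM}2\sum_{e\in B}\E\|\E[\xi_e\mid\mathcal A]\|^2\le D(J_B\mid\mathcal A)\le
\frac{sM}2\sum_{e\in B}\E\|\E[\xi_e\mid\mathcal A,J_B]\|^2 .
\]
By Eq.~(\ref{eq:cond}), both conditional expectations equal $\tilde m_x\tilde m_y^{\mathsf T}+(n-1)m_xm_y^{\mathsf T}+o(1)$. The expected Frobenius product of $\tilde m_x\tilde m_y^{\mathsf T}$ and $m_xm_y^{\mathsf T}$ is $\E[\rho_e\cdot m_xm_y^{\mathsf T}]+o(1)=q_xq_y+o(1)$. Expanding the square proves Eq.~(\ref{eq:entropy}).

\emph{Chain rule.} Order the sites uniformly at random, and independently order the bonds. Reveal first the block matrices, then the bond matrices, and then the spins. Averaging over the orders and over $\omega$, define
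\begin{align*}
a_x&=\E\big[\log w_{\omega_x}+n(\sqrt tU_x-tM/2)\big]-D(J_x\mid J_{<x})-nD(S_x\mid J,S_{<x}),\\
b_e&=n\E\big[\sqrt sU_e-sM/2\big]-D(J_e\mid(J_v)_{v\in\mathbb T},J_{<e}).
\end{align*}
Then $\nu(F_{\mathbb T})=\sum_xa_x+\sum_eb_e$. The number $a_x$ does not depend on $x$, and $b_e$ depends only on the direction of $e$. Hence
\begin{equation}\label{eq:count}
\sum_{x\in\Lambda}a_x+\sum_{e\subset\Lambda}b_e=\frac{|\Lambda|}{|\mathbb T|}\nu(F_{\mathbb T})-\frac12\sum_{e\in\partial\Lambda}b_e .
\end{equation}

Expand Eq.~(\ref{eq:var}) by the chain rule in the same order. Each term is conditioned on less than the corresponding term on the torus. In particular, the term of $S_x$ is not conditioned on the set $B_x$ of bonds of $\partial\Lambda$ at $x$. Therefore
\[
\nu(F_\Lambda)\ge\sum_{x\in\Lambda}a_x+\sum_{e\subset\Lambda}b_e+n\sum_{x\in\Lambda}I_x ,
\]
where $I_x$ is the averaged mutual information of $S_x$ and $J_{B_x}$, given $S_{<x}$ and all other matrices. It vanishes when $B_x$ is empty.

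Now $I_x$ is a difference of two entropies of the form (\ref{eq:entropy}), with $\tilde q_x=1$ and $\tilde q_x=q_x$. Each neighbor $y$ precedes $x$ with probability $1/2$, and $\nu(q_x)=\nu(q_y)$. With $\chi_{xy}=\nu(q_xq_y)$ we obtain
\[
I_x=\frac{sM}4\sum_{xy\in B_x}\big\{\nu\big((1-q_x)(1+q_y)\big)+o(1)\big\}
=\frac{sM}4\sum_{e\in B_x}(1-\chi_e+o(1)).
\]
Equations~(\ref{eq:energy}) and (\ref{eq:entropy}) give $b_e=\frac12nsM(1+(n-2)\chi_e+o(1))$. By Eq.~(\ref{eq:count}), each bond of $\partial\Lambda$ therefore contributes
\[
\frac{nsM}4\big\{(1-\chi_e)-(1+(n-2)\chi_e)+o(1)\big\}=-\frac{c_nsM}2(\chi_e+o(1)).\qedhere
\]
\end{proof}

\subsection{A criterion for coexistence}

This subsection makes no reference to spin glasses, and its constants depend only on $d$. For each finite $\Lambda$, let $W_\Lambda$ be a real function of $\omega\in\{\pm\}^\Lambda$. We assume that the family is covariant under translations and coordinate reflections, and that for some $K,\zeta>0$ it has the following two properties.

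(W1) Let $A,B$ be disjoint and joined by $j$ bonds, of which $j'$ have different labels at their ends. Then $|W_{A\cup B}-W_A-W_B+Kj'|\le\zeta Kj$.

(W2) For every translation-invariant $\nu$ and every $\Lambda$, we have $\nu(W_\Lambda)\ge\bar W(\nu)|\Lambda|-\zeta K|\partial\Lambda|$, where $\bar W(\nu)=\lim_Q\nu(W_Q)/|Q|$.

Let $h(\nu)$ be the entropy per site. For $\alpha>0$ define
\begin{gather*}
\Xi(\Lambda)=\sum_\omega e^{W_\Lambda},\qquad
\Xi^\theta(\Lambda)=\sum_\omega\exp\big(W_\Lambda-K\#\{xy\in\partial\Lambda:x\in\Lambda,\ \omega_x\ne\theta\}\big),\\
P=\lim_Q\frac{\log\Xi(Q)}{|Q|},\qquad
P^\theta=\sup\{h(\nu)+\bar W(\nu):\nu(\omega_0\ne\theta)\le\alpha\}\le P .
\end{gather*}
The limits exist by (W1). Let $\mathcal E_\theta(A)$ be the event that every bond of $\partial A$ has label $-\theta$ inside $A$ and label $\theta$ outside.

\begin{theorem}\label{thm:criterion}
Let $d\ge2$ and let $\alpha$ be small enough. Suppose that (W1) and (W2) hold, with $\zeta$ and $1/K$ sufficiently small in terms of $\alpha$ and $d$. If $P^+=P^-$, then $P^+=P^-=P$. In that case, under the measure with partition function $\Xi^\theta(Q)$ and with label $\theta$ outside $Q$,
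\begin{equation}\label{eq:peierls}
\Pr(\mathcal E_\theta(A))\le e^{-K|\partial A|/2}\qquad\text{for all }A\subset Q .
\end{equation}
\end{theorem}

\begin{proof}
Put $a=P-P^\pm$ and assume $\zeta,1/K\le\alpha$.

\emph{Step 1: bounds for all shapes.} If $\Lambda$ lies in a cube $Q'$, then
\begin{equation}\label{eq:shape}
(P-a)|\Lambda|-2\alpha K|\partial\Lambda|\le\log\Xi^\theta(\Lambda)\le P|\Lambda|+a|Q'|+3\alpha K|\partial\Lambda| .
\end{equation}
Indeed, the chain rule in lexicographic order shows that the marginal of $\nu$ on $\Lambda$ has entropy at least $h(\nu)|\Lambda|$. The Gibbs variational principle and (W2) then give the lower bound.

For the upper bound, (W1) implies $\Xi^\theta(A\cup B)\ge\Xi^\theta(A)\Xi^\theta(B)e^{-\zeta Kj}$. Tile a large cube $Q$ by $N$ translates of $Q'$, each containing a translate of $\Lambda$. Let $B$ be the part of $Q$ outside these copies of $\Lambda$. Then
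\[
\Xi(Q)\ge\Xi^\theta(\Lambda)^N\,\Xi^\theta(B)\,e^{-\zeta KN|\partial\Lambda|}.
\]
Apply the lower bound to $B$, use $|\partial B|\le N|\partial\Lambda|+|\partial Q|$, and let $N\to\infty$.

\emph{Step 2: pure cubes force $a$ to be small.} Let $Q$ have side $L$. By (W1),
\begin{equation}\label{eq:free}
\log\Xi(Q)\ge P|Q|-d\zeta KL^{d-1}.
\end{equation}
Call a configuration in $Q$ \emph{pure} if one of the two labels occupies at most $\alpha|Q|$ sites. We claim that if pure configurations carry half of $\Xi(Q)$, then
\begin{equation}\label{eq:improve}
a\le C(\zeta K+1)/L .
\end{equation}
Fix the majority label $\theta$ and the labels on the boundary layer of $Q$, losing a factor at most $e^{CL^{d-1}}$. Fill $\mathbb Z^d$ with independent samples of this conditioned measure, reflecting adjacent cubes in their common face. No bond between two cubes has different labels at its ends. After averaging over shifts, (W1) and Eq.~(\ref{eq:free}) give $P^\theta\ge P-C(\zeta K+1)/L$, as claimed.

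For $L=1$ every configuration is pure, so $a\le C(\zeta K+1)$. Suppose that $a>0$, and take
\[
L=\lfloor\alpha K/a\rfloor,
\]
which is large. We show below that pure configurations have probability at least $1/2$ under the weights $e^{W_Q}$. Equation~(\ref{eq:improve}) then gives $a\le C(\zeta+1/K)a/\alpha<a$, a contradiction.

\emph{Step 3: small contours.} Call two bonds adjacent if they lie in a common unit square. A contour is a connected component of the bonds of $Q$ whose ends have different labels. It is \emph{small} if its vertices avoid the boundary layer and lie in a cube of volume at most $L$.

A contour meets every unit square of $Q$ in an even number of bonds. So a small contour is $\partial A$ for a set $A$ inside its bounding rectangle. Flipping the labels in $A$ makes them constant on the squares that meet the contour. Hence $\mathcal E_\theta(A)$ holds for some $\theta$.

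Sum over the labels in $A$ with the outside fixed. By (W1) and Eq.~(\ref{eq:shape}),
\begin{equation}\label{eq:ratio}
\Pr(\mathcal E_\theta(A))\le e^{-(1-2\zeta)K|\partial A|}\frac{\Xi^{-\theta}(A)}{\Xi^\theta(A)}
\le e^{2aL-(1-7\alpha)K|\partial A|}\le e^{-K|\partial A|/2}.
\end{equation}
At most $C^j$ contours of $j$ bonds surround a given site. By Markov's inequality, with probability at least $3/4$ the sets $A$ cover at most $\alpha|Q|/2$ sites.

\emph{Step 4: the other contours.} Flip all these sets $A$ in turn. Let $A^\pm$ be the two level sets of the resulting configuration. The bonds between them form the union $\Sigma$ of the contours that are not small.

The flips do not affect the boundary layer. They do not affect the ends of $\Sigma$ either. Indeed, a contour other than $\partial A$ that has a vertex in $A$ lies wholly in $A$, and so it is small. Thus the total weight of a given pair $A^\pm$ is at most $\Xi^+(A^+)\Xi^-(A^-)e^{-(1-\zeta)K|\Sigma|}$. By Eqs.~(\ref{eq:shape}) and (\ref{eq:free}), and since $a|Q|\le\alpha KL^{d-1}$, its probability is at most
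\[
\exp\big(C\alpha KL^{d-1}-K|\Sigma|/2\big).
\]

Each contour in $\Sigma$ touches the boundary layer or has at least $cL^{1/d}$ bonds. Hence $\sum_\Sigma e^{-K|\Sigma|/4}\le e^{CL^{d-1}}$. It follows that $|\Sigma|\le C\alpha L^{d-1}$ with probability at least $3/4$. The isoperimetric inequality in a cube then gives
\[
\min(|A^+|,|A^-|)\le C\alpha^{d/(d-1)}|Q|\le\alpha|Q|/2 .
\]
Together with Step 3, this proves purity with probability at least $1/2$. Therefore $a=0$.

With $a=0$, the computation (\ref{eq:ratio}) applies to every $A\subset Q$ under the boundary condition $\theta$. This gives Eq.~(\ref{eq:peierls}).
\end{proof}

\subsection{Latent heat and frustration}

We prove parts (a) and (b) of Theorem~\ref{thm:main}. Put
\[
K=\tfrac12c_nsMq_c^2,\qquad W_\Lambda=F_\Lambda+K\#\{xy\in\partial\Lambda:x\in\Lambda,\ \omega_x=+\}.
\]
Lemma~\ref{lem:bond} gives (W1) with $\zeta=o(1)$. Proposition~\ref{prop:shape} gives (W2), because $\nu(q_xq_y)\le q_c^2\nu(\omega_x=+)$. Also $K\to\infty$ as $M\to\infty$, and $P=c_nMp(t)$. Fix $\alpha$ small in terms of $\varepsilon$, $n$ and $d$.

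By the last statement of Lemma~\ref{lem:pure}, the difference quotients in $t$ of $P^+/c_nM$ lie between $(1-\alpha)q_c^2-o(1)$ and $q_c^2+o(1)$. Those of $P^-/c_nM$ lie between $-o(1)$ and $\alpha q_c^2+o(1)$. At $t=t_c$, Proposition~\ref{prop:block} and Lemma~\ref{lem:bond} give $|P^\pm|\le C\lambda M$ for large $M$. So there is $t_*$ with $|t_*-t_c|\le C\lambda$ at which $P^+=P^-$.

By Theorem~\ref{thm:criterion}, $P=P^\pm$ at $t_*$, while $P\ge P^\pm$ for all $t$. Therefore
\[
p'(t_*-)\le\alpha q_c^2+o(1),\qquad p'(t_*+)\ge(1-\alpha)q_c^2-o(1).
\]
Let $\varrho$ be the expected fraction of $+$ labels in $Q$. Lemma~\ref{lem:pure} gives $p_Q'(t)=\varrho q_c^2+o(1)$. In particular $p'(t_*+)\le q_c^2+o(1)$, which completes (a).

By convexity, for large $Q$ we have $\varrho\le\alpha+o(1)$ if $t<t_*$, and $\varrho\ge1-\alpha-o(1)$ if $t>t_*$. Three integrations by parts give
\[
[\Phi_x]_n=t^{3/2}\big[n+3n(n-1)\operatorname{tr}\langle\rho_x\rangle^2+n(n-1)(n-2)\operatorname{tr}\langle\rho_x\rangle^3\big]_n+O(1/M).
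\]
Also $\langle R_x^2\rangle=\operatorname{tr}\langle\rho_x\rangle^2$. Given the labels, the two traces are $q_x^2+o(1)$ and $q_x^3+o(1)$ by Lemma~\ref{lem:pure}. This proves (b).

\subsection{Long-range spin-glass order}

For part (c) we must show that the overlaps of neighboring $+$ blocks have the same sign, except on a sparse set of bonds.

\begin{lemma}\label{lem:sign}
Let $\lambda$ be small and then $M$ large. Fix $\omega$, and let $\Pi$ be a set of bonds with label $+$ at both ends. For two replicas, the event $\mathcal B=\{R_xR_y\le q_c^2/2\text{ for all }xy\in\Pi\}$ has probability at most $e^{-cK|\Pi|}$ given $\omega$.
\end{lemma}

\begin{proof}
Let $e^{-D}>0$ be this probability, and let $\E'$ denote expectation conditioned on $\mathcal B$. We repeatedly use $\E'Y\le D+\log\E e^Y$. Put $\mathcal U=\sum_{e\in\Pi}\sqrt sU_e(S^1)$. Since $\mathcal B$ depends only on the spins, integration by parts gives
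\begin{equation}\label{eq:ibp2}
\E'\mathcal U=sM\sum_{xy\in\Pi}\E'\big[1+R_xR_y+(n-2)\rho^1_{xy}\cdot\langle\rho_{xy}\rangle\big].
\end{equation}

With independent copies $\tilde U_e$, let
\[
Y=\log\E_{\tilde U}\Big\langle\exp\sum_{e\in\Pi}(\sqrt s\tilde U_e-sM/2)\Big\rangle^n .
\]
This doubles the variances on $\Pi$. So Lemma~\ref{lem:bond} gives $\log\E e^Y=c_nsM|\Pi|(q_c^2+o(1))$. Lemma~\ref{lem:convex} gives both
\begin{align*}
Y&\ge c_nsM\sum_{e\in\Pi}\|\langle\rho_e\rangle\|^2,\\
Y&\ge n\log\Pr(\mathcal B\mid J,S^2)+c_nsM\sum_{e\in\Pi}\|\E'[\rho_e^1\mid J,S^2]\|^2 .
\end{align*}
By Jensen's inequality, $-\E'\log\Pr(\mathcal B\mid J,S^2)\le D$. Applying the Cauchy--Schwarz inequality to the last term of Eq.~(\ref{eq:ibp2}), we obtain
\[
\E'\mathcal U\le sM|\Pi|\big(u_+-q_c^2/2+o(1)\big)+CD .
\]

On the other hand, take $b=q_c^2/2u_+\le1/2$. Lemma~\ref{lem:bond}, with variances $(1-b)^2s$ on $\Pi$, gives
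\[
-b\,\E'\mathcal U\le D+\frac1n\log\E\langle e^{-b\mathcal U}\rangle^n=D-\Big(b-\frac{b^2}2\Big)sM|\Pi|(u_++o(1)).
\]
Together the two bounds give $sM|\Pi|(q_c^2/4-o(1))\le CD$.
\end{proof}

Let $t=t_*$. Under $[\cdots]_n$ the labels have weights $e^{F_Q}$, which are exactly the terms of $\Xi^-(Q)$. To obtain weights proportional to the terms of $\Xi^+(Q)$, we multiply the weight of $J$ by
\begin{equation}\label{eq:bc}
\prod_{x\in Q}\big(w_+(J_x)+e^{-2Kj_x}w_-(J_x)\big),
\end{equation}
where $j_x$ is the number of bonds of $\partial Q$ at $x$. The factors of interior blocks equal one. In both cases the law of $(J,S)$ given the labels is $\mu$.

Under the boundary condition $\theta$, consider the sites not joined to the exterior by a path of labels $\theta$. Call their connected components \emph{droplets}. Any union $A$ of droplets satisfies $\mathcal E_\theta(A)$. The boundary of a droplet is a minimal cut, and minimal cuts of $\mathbb Z^d$ or of a cube are connected in the sense of Step 3 \cite{Timar}. By Eq.~(\ref{eq:peierls}), a given site lies in a droplet with probability at most $Ce^{-K/2}$. For $\theta=-$, Lemma~\ref{lem:pure} now gives the first statement of (c).

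Take $\theta=+$. By Eq.~(\ref{eq:peierls}), all bonds of a set $\Pi$ lie on droplet boundaries with probability at most
\[
e^{-K|\Pi|/4}\Big(1+\sum_{j\ge1}C^je^{-Kj/4}\Big)^{|\Pi|}\le(2e^{-K/4})^{|\Pi|}.
\]
Call a bond $vv'$ of $Q$ \emph{bad} if it lies on a droplet boundary, or if it has two labels $+$ and $R_vR_{v'}\le q_c^2/2$. By Lemma~\ref{lem:sign}, any $j$ given bonds are all bad with probability at most $(2e^{-K/4}+e^{-cK})^j$.

There are at most $C^j$ minimal cuts of $Q$ with $j$ bonds that separate $x$ from $y$. Indeed, such a cut is connected, and by isoperimetry it passes within distance $Cj^2$ of $x$ or $y$. Hence, with probability $1-o(1)$, the site $x$ lies in no droplet and is joined to $y$ by a path without bad bonds.

All labels on this path are $+$, and consecutive overlaps have product larger than $q_c^2/2$. So $R_x$ and $R_y$ have the same sign, and each exceeds $q_c^2/2$ in absolute value. Thus $[\langle R_xR_y\rangle]_n\ge q_c^4/4-o(1)$. This completes the proof of Theorem~\ref{thm:main}.

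\section{Summary and discussion}
\label{sec:summary}

We have shown that the first-order transition of the partially annealed SK model survives on a lattice of large, weakly coupled blocks, for every real $n>2$ and every $d\ge2$. The energy, the overlap and the frustration jump at one temperature. Thus the link between spin order and frustration found in mean field in \cite{SH} persists in this finite-range model. The result includes $d=2$, where quenched randomness rounds discontinuities in the quantities conjugate to it \cite{AW}.

The proof has two independent parts. Proposition~\ref{prop:shape} uses the positive coefficients of the entropies in Eq.~(\ref{eq:var}). Because of them, all effects far from the boundary of a region have a favorable sign and need not be estimated. Theorem~\ref{thm:criterion} then derives coexistence from (W1) and (W2). It requires neither a Markov property nor a symmetry between the phases, so it may be useful for other nonlocal weights.

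The classification asked for in \cite{SH} is not complete. Weak coupling between the blocks is used to evaluate the entropies in Eq.~(\ref{eq:entropy}). The nearest-neighbor Edwards--Anderson model and spatially uniform Kac interactions are therefore not covered. Long-range order is proved only at the transition point. In the other state we prove that the overlap is small, but not that correlations decay. For $1<n<2$, Theorem~\ref{thm:small} does not exclude a small latent heat at finite $M$, and the critical exponents of the continuous transitions are not addressed.

\end{document}
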